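# Fixed Points and the Critical Radius of Virtual Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual adversarial training (*VAT*) is believed to work because it moves the decision boundary out of the clusters of the data. Existing guarantees for general networks concern global minimizers of idealized losses, whereas *VAT* uses a KL loss with a frozen target and need not minimize any objective. In this study, we analyze the fixed points of the actual update. Suppose that there are $K$ classes, that each cluster satisfies a log-Sobolev inequality at scale $\sigma$, that the perturbation is an exact maximizer, and that the cluster indicators can be read linearly from the last hidden layer. We prove that if the perturbation radius is at least $C\sigma\sqrt K$, then every population fixed point of the *VAT* term is constant on every cluster. The constant $C$ is universal, so the input dimension, depth and width play no role. The order $\sigma\sqrt K$ is optimal, and neither the condition on the perturbation nor that on the features can be dropped. The main tool is a new inequality: above this radius, the *VAT* loss on a cluster exceeds the mutual information between input and prediction. Under the same assumptions, with compact clusters and a smooth network, this information decays exponentially along natural gradient trajectories.

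## 1 Introduction

Semi-supervised learning tries to replace expensive labels by cheap unlabeled data. Its usual justification is the *cluster assumption*, under which a good decision boundary does not pass through a cluster. *VAT* (Miyato et al., 2018) is a standard way of imposing this assumption on deep networks. It finds the perturbation of an unlabeled input that changes the prediction most, and trains the network to repeat its current prediction at the perturbed input.

Kim, Choi and Kim (2019) asked why this works. They showed that among the global minimizers of a 0-1 invariance measure, labeled data identify the Bayes classifier on the clusters exponentially fast. They then obtained *VAT* from that measure by three substitutions. The indicator becomes a cross-entropy, the ball becomes one adversarial direction, and the target is frozen at the current parameter. No guarantee is proved after these substitutions. The later theory of Wei et al. (2021) also concerns global minimizers.

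This leaves a basic gap. A training algorithm can stop wherever its update vanishes. With a frozen target, such a point need not even be stationary for the *VAT* loss. A network that learns from its own predictions could therefore keep reinforcing a boundary in the middle of a cluster.

In this study, we determine when this can happen. We assume that the data form a mixture of clusters, each satisfying a log-Sobolev inequality at scale $\sigma$. This includes any Gaussian with covariance at most $\sigma^2 I$, and the output of any $\sigma$-Lipschitz generator fed with standard Gaussian noise.

First, we prove an information inequality. If the radius satisfies $\epsilon\ge C\sigma\sqrt K$, then the *VAT* loss of every continuous predictor on a cluster is at least $1+c/\log K$ times the mutual information between input and prediction.

Secondly, we show that above this radius no fixed point of the *VAT* term cuts a cluster. This holds for any network whose last layer can express the cluster indicators, provided that the perturbation is an exact maximizer. Hence an exponential label bound of the kind in Kim et al. (2019) holds with "fixed point of *VAT*" in place of "global minimizer of the ideal loss". A quantitative version allows approximate features, approximate perturbations, a labeled loss and finite samples. For compact clusters and smooth networks, we also obtain a Lyapunov function for the natural gradient dynamics.

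Thirdly, we show that these hypotheses are needed. Below $c\sigma\sqrt K$, there is a network with a fixed point that splits one Gaussian cluster into $K$ equal parts. At large radii a cluster can still be cut if the features are too poor, or if the perturbation is computed by the usual eigenvector approximation.

Section 2 reviews *VAT* and earlier theory. Section 3 analyzes the fixed points, and Section 4 treats the dynamics and the counterexamples. Section 5 concludes. All proofs are in the Appendix.

## 2 Related works

### 2.1 *VAT* approach

We consider a network with $K\ge2$ logits and prediction
$$g(x)=Wh(x;\omega),\qquad p(x)=\operatorname{softmax}g(x),\qquad \theta=(W,\omega).$$
The feature map $h(\cdot;\omega)$ is any continuous map from $\mathbb R^d$ to a Euclidean or separable Hilbert space, with one coordinate equal to $1$. Let $\mathcal B(x,\epsilon)$ be the closed Euclidean ball and let $X$ be an unlabeled input. We assume that $\mathbb E\max_{\mathcal B(X,\epsilon)}\|h\|^2<\infty$. The *VAT* loss is
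$$V=\mathbb E\rho(X),\qquad \rho(x)=\max_{x'\in\mathcal B(x,\epsilon)}\mathrm{KL}\big(p(x)\,\|\,p(x')\big).\tag{1}$$

Given a perturbed input $X'\in\mathcal B(X,\epsilon)$, *VAT* holds both $X'$ and the target $p(X)$ fixed while differentiating. The resulting gradient for the last layer is
$$G=\mathbb E\big[(p(X')-p(X))\,h(X')^\top\big].\tag{2}$$
We call $\theta$ a **fixed point** if $G=0$ for some maximizer $X'$ in (1), where ties may be broken at random. Every parameter at which the expected update of all layers vanishes is a fixed point. Norms and inner products of matrices are those of Frobenius.

### 2.2 Theory of consistency regularization

Wei et al. (2021) prove population and finite-sample guarantees for minimizers of consistency objectives under an expansion assumption. Lang et al. (2024) extend this approach to weak supervision. HaoChen et al. (2021) and Oberman (2026) study minimizers of objectives defined on an augmentation graph. The hypotheses of Wei et al. are milder than ours in the radius and in the features, but their results do not address the other points at which training can stop.

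The dynamics of self-training have been analyzed for linear classifiers (Chen et al., 2020; Frei et al., 2022) and for one hidden layer with Gaussian inputs (Zhang et al., 2022). Bungert et al. (2024) derive a mean curvature flow from a modified adversarial training scheme as the radius vanishes. Shu et al. (2018) combine *VAT* with entropy minimization and report that natural gradient steps help.

Several of our ingredients are known. Concentration of measure is known to produce adversarial examples (Fawzi et al., 2018; Mahloujifar et al., 2019). Zhu et al. (2020) measure vulnerability by the loss of mutual information under perturbation. Identity (4) below is the three-point identity for Bregman divergences (Chen and Teboulle, 1993). To our knowledge, Proposition 1 and its consequences for fixed points are new.

## 3 Investigation of the fixed points of *VAT*

### 3.1 Theoretical analysis

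We say that a probability measure $\nu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\sigma)$ if, for all bounded Lipschitz $f$,
$$\operatorname{Ent}_\nu(f^2):=\mathbb E_\nu\Big[f^2\log\frac{f^2}{\mathbb E_\nu f^2}\Big]\le2\sigma^2\,\mathbb E_\nu|\nabla f|^2 .$$
Here $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$. The standard Gaussian measure satisfies $\mathrm{LSI}(1)$ (Gross, 1975), so its $\sigma$-Lipschitz images satisfy $\mathrm{LSI}(\sigma)$.

**Proposition 1.** *There are universal constants $C_0$ and $c_0\in(0,\log 2]$ with the following property. Let $X\sim\nu$, where $\nu$ satisfies $\mathrm{LSI}(\sigma)$, and let $\epsilon\ge C_0\sigma\sqrt K$. Then every continuous map $p$ from $\mathbb R^d$ to the positive probability vectors in $\mathbb R^K$ satisfies*
$$\mathbb E\max_{x'\in\mathcal B(X,\epsilon)}\mathrm{KL}\big(p(X)\,\|\,p(x')\big)\ \ge\ (1+\gamma)\,\mathbb E\,\mathrm{KL}\big(p(X)\,\|\,\mathbb Ep(X)\big),\qquad\gamma:=\frac{c_0}{\log K}.$$

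If $\hat Y$ is drawn from $p(X)$, the expectation on the right is the mutual information $I(X;\hat Y)$.

**Remark 1.** We need a factor larger than one, and there is little room for it at any radius. Let $\nu$ be Gaussian and put $q_k=\frac12e_k+\frac1{2K}\mathbf 1$. Take $p$ with values in the convex hull of the $q_k$, equal to each $q_k$ on a set of measure close to $1/K$. By joint convexity, the left side is at most $\mathrm{KL}(q_1\|q_2)=\frac12\log(K+1)$. The mutual information tends to a limit of at least $\frac12\log K-\log2$. Thus the order of $\gamma$ is optimal, and a proof cannot afford to lose a constant factor.

From now on, let $X\sim\sum_{j=1}^m\pi_j\mu_j$, where each cluster $\mu_j$ satisfies $\mathrm{LSI}(\sigma)$ and $\pi_{\min}=\min_j\pi_j>0$. Let $J$ be the unobserved cluster index. Put $\bar p_j=\mathbb E[p(X)\mid J=j]$ and $\bar p=\mathbb Ep(X)$. Then $I(X;\hat Y)$ is the sum of
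$$I_{\rm in}=\mathbb E\,\mathrm{KL}(p(X)\|\bar p_J)\qquad\text{and}\qquad I_{\rm out}=\mathbb E\,\mathrm{KL}(\bar p_J\|\bar p).$$
For $\epsilon\ge C_0\sigma\sqrt K$, applying Proposition 1 to each cluster gives
$$V-I_{\rm in}\ \ge\ \max\{\gamma I_{\rm in},\ \gamma V/2\}.\tag{3}$$

For a bounded linear map $A$ from the feature space to $\mathbb R^m$, define
$$\eta(A)^2=\mathbb E\max_{x'\in\mathcal B(X,\epsilon)}\|Ah(x')-e_J\|_1^2 .$$
We say that the features **resolve the clusters** if $\inf_A\eta(A)=0$. The learner does not know $A$, and there may be arbitrarily many other features.

This condition is automatic when $m=1$. It also holds when the clusters have compact supports more than $2\epsilon$ apart and the linear readouts of $h$ are dense in the continuous functions on compact sets. Universal kernels have this density property.

**Proposition 2.** *Let $\epsilon\ge C_0\sigma\sqrt K$.*

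*(i) At every fixed point of every network, $V\le I(X;\hat Y)$ and $I_{\rm in}\le I_{\rm out}/\gamma$.*

*(ii) At every fixed point whose features resolve the clusters, $V=0$, and $p=\bar p_j$ on the $\epsilon$-neighborhood of the support of $\mu_j$ for each $j$.*

*(iii) Suppose that there are labels $y_1,\dots,y_m$ and $a>0$ such that*
$$\Pr(Y=y_J\mid X,J)\ge\Pr(Y=k\mid X,J)+a\qquad\text{for all }k\ne y_J .$$
*Let $\mathcal F$ be any set of fixed points as in (ii) that contains a Bayes classifier. Given $n$ independent labeled examples, with probability at least $1-mK\exp(-n\pi_{\min}a^2/2)$ every minimizer of the empirical 0-1 risk over $\mathcal F$ is a Bayes classifier.*

Here a network classifies by its largest logit, with a fixed rule for ties.

The next result shows that part (ii) is stable. Let $X'\in\mathcal B(X,\epsilon)$ be any perturbed input, and let
$$\Delta=V-\mathbb E\,\mathrm{KL}(p(X)\|p(X'))$$
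be its suboptimality. Let $G^{\rm lab}$ be the gradient in $W$ of the average cross-entropy on arbitrary labeled data $(x_i,y_i)$. If the *VAT* term has weight $\lambda$, the full update of $W$ is proportional to $G+G^{\rm lab}/\lambda$. We write $\lambda=\infty$ when there is no labeled term.

**Proposition 3.** *Let $\epsilon\ge C_0\sigma\sqrt K$, $\tau\in(0,\frac12]$ and $L=\log(K/\tau)$. For every $\theta$, and every $A$ with $\|Ah(x_i)\|_1\le2$ on the labeled inputs,*
$$V\le\frac4\gamma\left\{\Delta+2\tau+\frac{2L^2\eta(A)^2}{\gamma}+\frac{5L}\lambda+\big(\|W\|+L\sqrt{Km}\,\|A\|\big)\Big\|G+\frac{G^{\rm lab}}\lambda\Big\|\right\}.$$
*If $G$, $\Delta$ and $\eta(A)$ are computed on a finite unlabeled sample, the same bound holds with $2\zeta$ added inside the braces. Here $\zeta$ bounds the deviations of the sample means of $\rho(X)$ and $\mathrm{KL}(p(X)\|c_J)$ from their expectations, where $c_j=(1-\tau)\bar p_j+\frac\tau K\mathbf 1$.*

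For example, suppose that $\Delta=\eta(A)=0$, that $\lambda\ge2$, and that the labeled inputs lie in the clusters. Taking $\tau=1/\lambda$ gives $V=O(\log K\cdot\log(K\lambda)/\lambda)$ wherever the full update vanishes. If the largest entry of each $\bar p_j$ leads the others by $a$, then by Pinsker's inequality at most a fraction $2V/a^2$ of the inputs are assigned to a class other than the leading class of their cluster.

### 3.2 Interpretation

For positive probability vectors $p,p',c$, and any logits $g'$ of $p'$, expanding the divergences gives
$$\langle p'-p,\ g'-\log c\rangle=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|c)-\mathrm{KL}(p\|c).\tag{4}$$
Take $p=p(X)$, $p'=p(X')$ and $c=\bar p_J$. The expected left side measures how strongly the update moves the logits toward a function that is constant on each cluster. On the right, the first term averages to $V$, the second is nonnegative, and the last averages to $-I_{\rm in}$.

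Thus the update has two competing effects. It smooths the predictor by the amount $V$, and it reinforces the existing distinctions inside clusters by at most $I_{\rm in}$. Proposition 1 says that above the critical radius smoothing wins for every predictor.

The radius is comparable to the noise level along $K$ directions. Two samples from an isotropic Gaussian cluster are about $\sigma\sqrt{2d}$ apart. So when $d\gg K$, the effect appears long before the balls around different samples meet.

## 4 Dynamics and necessity of the assumptions

### 4.1 Natural gradient training

Let $D(x)=\partial g(x)/\partial\theta$. The Fisher information matrix is
$$F=\mathbb E\big[D(X)^\top\big(\operatorname{diag}p(X)-p(X)p(X)^\top\big)D(X)\big].$$
The natural gradient flow (Amari, 1998) of the *VAT* term is
$$F(\theta_t)\,\dot\theta_t=-\mathbb E\big[D(X')^\top(p(X')-p(X))\big],\tag{5}$$
where $X'$ is a maximizer in (1). This is a continuous-time analogue of the method of Shu et al. (2018), without the entropy term.

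**Proposition 4.** *Let $\epsilon\ge C_0\sigma\sqrt K$. Suppose that the clusters have compact supports, that $\theta$ is finite-dimensional, and that $g$ and $D$ are continuous in $(x,\theta)$. Let $\theta_t$ be a locally absolutely continuous solution of (5) on $[0,T)$, where $T\le\infty$. Assume that at each time some $A$ has $\eta(A)=0$. Then for all $t<T$,*
$$I_{\rm in}(t)\le e^{-\gamma t}I_{\rm in}(0),\qquad\sum_j\pi_j\|\bar p_j(t)-\bar p_j(0)\|_1^2\le\frac{16\,I_{\rm in}(0)}{\gamma^2}.$$
*Suppose in addition that the entry $y_j$ of $\bar p_j(0)$ leads the others by $a$ for each $j$, and that $I_{\rm in}(0)\le\pi_{\min}\gamma^2a^2/64$. Then the classifier at time $t$ differs from $y_J$ with probability at most $e^{-\gamma t}$.*

The decay of $I_{\rm in}$ holds from any initialization, at a rate that depends only on $K$. The condition on $A$ holds, for instance, if a frozen block of features expresses the cluster indicators while the rest of the network is trained.

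### 4.2 Fixed points that cut a cluster

In practice the maximizer in (1) is often replaced by $x\pm\epsilon v(x)$, where $v(x)$ is the dominant unit eigenvector of the Hessian of the divergence. Kim et al. (2019) choose the sign that gives the larger divergence. We call this the *eigenvector rule*.

In the following examples the features are frozen, so $G=0$ means that the entire expected update vanishes.

**Proposition 5.**

*(i) (Radius.) Let $X\sim N(0,\sigma^2I_d)$ with $d\ge K-1$, and let $0<\epsilon\le\sigma\sqrt{K-1}/800$. There are bounded continuous features and a fixed point whose classifier assigns mass $1/K$ to every class.*

*(ii) (Features.) Let $K=2$, $d=1$, $\epsilon>0$ and $b\ge2\epsilon$. Take three equally weighted clusters, uniform on intervals of length $\sigma$ centered at $-b$, $0$ and $b$. The linear logistic model has a fixed point that bisects the middle cluster.*

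*(iii) (Perturbation.) Let $K=2$, $X\sim N(0,\sigma^2I_2)$ and $\epsilon\ge30\sigma$. There are bounded smooth features and a parameter at which the classifier bisects the cluster and $G=0$ under the eigenvector rule.*

In (i) and (iii) there is a single cluster, so the features resolve it. Propositions 2(ii) and 5(i) together show that the worst-case critical radius has order exactly $\sigma\sqrt K$ when $d\ge K-1$.

## 5 Conclusion

In this paper, we gave conditions under which the frozen-target update of *VAT* enforces the cluster assumption. For log-Sobolev clusters, resolving features and exact perturbations, every fixed point is constant on each cluster once the radius exceeds a universal multiple of $\sigma\sqrt K$. This order cannot be improved. The analysis suggests choosing the radius above the noise scale and searching the whole ball for the perturbation.

The results have limits. The fixed points include wrong labelings of whole clusters, and we do not prove that training with few labels reaches the right one from a random start. Proposition 4 concerns a natural gradient trajectory for as long as it exists, and does not cover ordinary gradient descent. Finally, we do not address the cost of the maximization in (1).

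## References

- Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation*, 10.
- Bungert, L., Laux, T., and Stinson, K. (2024). A mean curvature flow arising in adversarial training. arXiv:2404.14402.
- Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optimization*, 3.
- Chen, Y., Wei, C., Kumar, A., and Ma, T. (2020). Self-training avoids using spurious features under domain shift. *NeurIPS*.
- Fawzi, A., Fawzi, H., and Fawzi, O. (2018). Adversarial vulnerability for any classifier. *NeurIPS*.
- Frei, S., Zou, D., Chen, Z., and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
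- Kim, D., Choi, Y., and Kim, Y. (2019). Understanding and improving virtual adversarial training. arXiv:1909.06737.
- Lang, H., Sontag, D., and Vijayaraghavan, A. (2024). Theoretical analysis of weak-to-strong generalization. *NeurIPS*.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Mahloujifar, S., Diochnos, D., and Mahmoody, M. (2019). The curse of concentration in robust learning. *AAAI*.
- Miyato, T., Maeda, S., Koyama, M., and Ishii, S. (2018). Virtual adversarial training: a regularization method for supervised and semi-supervised learning. *IEEE TPAMI*.
- Oberman, A. M. (2026). Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513.
- Shu, R., Bui, H., Narui, H., and Ermon, S. (2018). A DIRT-T approach to unsupervised domain adaptation. *ICLR*.
- Wei, C., Shen, K., Chen, Y., and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
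- Zhang, S., Wang, M., Liu, S., Chen, P.-Y., and Xiong, J. (2022). How does unlabeled data improve generalization in self-training? arXiv:2201.08514.
- Zhu, S., Zhang, X., and Evans, D. (2020). Learning adversarially robust representations via worst-case mutual information maximization. *ICML*.

## 6 Appendix

### 6.1 Proof of Proposition 1

We use Herbst's bound (Ledoux, 2001, Section 5.1). Under $\mathrm{LSI}(\sigma)$, every bounded 1-Lipschitz $f$ satisfies $\nu(f-\mathbb Ef\ge t)\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$.

Let $\phi(a,b)=a\log(a/b)-a+b\ge0$. For probability vectors,
$$\mathrm{KL}(p\|q)=\sum_k\phi(p_k,q_k)\ge\|\sqrt p-\sqrt q\|^2,$$
where square roots are taken coordinatewise. The function $t\mapsto\phi(t^2,1)$ and its derivative vanish at $1$, and its second derivative is $4(1+\log t)$. Taylor's theorem therefore gives
$$\phi(a,b)\le2(\sqrt a-\sqrt b)^2\big(1+\log_+\sqrt{a/b}\big).\tag{6}$$

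Since $V$ is nondecreasing in $\epsilon$, we may assume that $\kappa:=\epsilon^2/\sigma^2=C_0^2K$. Put $\ell=\log\kappa$. Below, $C$ denotes universal constants that do not depend on $C_0$. We take $C_0$, and hence $\kappa$, sufficiently large.

Write $\bar p=\mathbb Ep$ and $I=\mathbb E\,\mathrm{KL}(p\|\bar p)$. Since $\gamma\le1$, we may assume that $I>0$ and $V\le2I$. Define
$$z(x)=\sqrt{p(x)}-\sqrt{\bar p},\qquad u=\|z\|,\qquad s^2=\mathbb Eu^2\le I .$$
The proof has four steps. The first two show that small sets carry little of $I$. The last two find a nearly constant prediction, different from $\bar p$, that can be reached from most inputs.

**[Step 1.]** Define
$$u_t(x)=\max_{\mathcal B(x,t)}u,\qquad U=\frac1\epsilon\int_0^\epsilon u_t\,dt .$$
By the triangle inequality, $u\le U\le u_\epsilon\le u+\sqrt\rho$. If $\|\tilde x-x\|=\delta$, then $u_t(\tilde x)\le u_{t+\delta}(x)$, so
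$$U(\tilde x)-U(x)\le\frac1\epsilon\Big(\int_\epsilon^{\epsilon+\delta}-\int_0^\delta\Big)u_t(x)\,dt\le\frac\delta\epsilon\big(u_{\epsilon+\delta}(x)-u(x)\big).$$
The same holds with $x$ and $\tilde x$ exchanged, and $u_t(x)$ is bounded and jointly continuous. Hence $U$ is bounded and Lipschitz, with $|\nabla U|\le\sqrt\rho/\epsilon$.

Let $w=(U+\sqrt{I/\kappa})/(3\sqrt I)$. Then $(\mathbb Ew^2)^{1/2}\le(1+\sqrt2+\kappa^{-1/2})/3\le1$, and $\mathrm{LSI}(\sigma)$ gives
$$\mathbb E\,\phi(w^2,\mathbb Ew^2)=\operatorname{Ent}(w^2)\le\frac{2\sigma^2V}{9I\epsilon^2}\le\frac1\kappa .$$
On the set $T=\{w>e\}$ we have $\phi(w^2,\mathbb Ew^2)\ge w^2(2\log w-1)\ge w^2\log w$. Since $u\le3\sqrt I\,w$, it follows that
$$\mathbb E[\mathbb I_T\,w^2\log w]\le1/\kappa,\qquad\mathbb E[\mathbb I_T\,u^2]\le9I/\kappa,\qquad u\le9\sqrt I\ \text{ outside }T.\tag{7}$$

**[Step 2.]** Let $\tau=I/\kappa^2$ and $c=\bar p+\tau\mathbf 1$. Since $K\tau\le I/\kappa$,
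$$\|\sqrt p-\sqrt c\|\le u+\sqrt{I/\kappa}\le3\sqrt I\,w,\qquad\sqrt{p_k/c_k}\le1+3\kappa w .$$
By (6), $\sum_k\phi(p_k,c_k)$ is at most $C\ell(u^2+I/\kappa)$ outside $T$, and at most $C\ell Iw^2\log w$ on $T$. Moreover, for any Borel set $B$,
$$\mathbb E\big[\mathbb I_B\,(\phi(p_k,\bar p_k)-\phi(p_k,c_k))\big]=\mathbb E[\mathbb I_B\,p_k]\log\frac{c_k}{\bar p_k}-\nu(B)\tau\le\tau .$$
Summing over $k$ and using (7), we obtain
$$\mathbb E[\mathbb I_B\,\mathrm{KL}(p\|\bar p)]\le C\ell\,\big(\mathbb E[\mathbb I_B\,u^2]+I/\kappa\big).\tag{8}$$
Take $B=\mathbb R^d$. For large $\kappa$ the last term can be absorbed into the left side, so
$$I\le C\ell s^2.\tag{9}$$

**[Step 3.]** By (7) and (9), $\mathbb E[\mathbb I_T\,u^2]\le s^2/4$ for large $\kappa$. The set $\{u<s/2\}$ also contributes at most $s^2/4$ to $\mathbb Eu^2$. Hence
$$\nu\big(s/2\le u\le9\sqrt I\big)\ge\frac{s^2}{162\,I}\ge\frac1{C\ell}.$$
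By (9), at most $C\ell$ dyadic intervals cover $[s/2,9\sqrt I]$. So there is $r\ge s/2$ with $\nu(r\le u<2r)\ge1/(C\ell^2)$.

Partition $\mathbb R^K$ into cubes of side $r/(32\sqrt K)$. The cubes that meet the centered ball of radius $2r$ lie in the ball of radius $3r$, whose volume is at most $(2\pi e/K)^{K/2}(3r)^K$. Their number is thus at most $(96\sqrt{2\pi e})^K\le e^{6K}$. Hence there are a Borel set $S$ and a vector $z_0$ with $\|z_0\|\le2r$ such that
$$\nu(S)\ge\frac{e^{-6K}}{C\ell^2}\ge e^{-\kappa/8},\qquad\|z\|\ge r\ \text{ and }\ \|z-z_0\|_\infty\le\frac r{32\sqrt K}\ \text{ on }S.\tag{10}$$

Let $f=\min\{\operatorname{dist}(\cdot,S),\epsilon\}$ and $B=\{f=\epsilon\}$. Since $f=0$ on $S$, Herbst's bound for $-f$ gives $\mathbb Ef\le\epsilon/2$. Herbst's bound for $f$ then gives $\nu(B)\le e^{-\kappa/8}\le1/\kappa$. By (7) and (8),
$$\mathbb E[\mathbb I_B\,u^2]\le90I/\kappa,\qquad\mathbb E[\mathbb I_B\,\mathrm{KL}(p\|\bar p)]\le C\ell I/\kappa.\tag{11}$$

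**[Step 4.]** Let
$$\xi_k=\frac{p_k-\bar p_k}{\sqrt{\bar p_k}}=z_k\Big(1+\sqrt{p_k/\bar p_k}\Big).$$
Then $\mathbb E\xi=0$, and the last factor has $L^2(\nu)$ norm at most $2$. The Cauchy–Schwarz inequality and (11) give
$$\mathbb E\|\xi\|_1\le2\sqrt K\,s\le4\sqrt K\,r,\qquad\|\mathbb E[\mathbb I_{B^c}\,\xi]\|=\|\mathbb E[\mathbb I_B\,\xi]\|\le2\sqrt{90I/\kappa}.\tag{12}$$

For $x\notin B$, choose $x'\in S\cap\mathcal B(x,\epsilon)$ and write $z'=z(x')$. Using $\log(1+t)\le t$, then $\|\sqrt{\bar p}+z'\|=1$, and finally (10),
$$\begin{aligned}
\rho(x)-\mathrm{KL}(p(x)\|\bar p)&\ge-2\sum_kp_k(x)\log\Big(1+\frac{z'_k}{\sqrt{\bar p_k}}\Big)\\
&\ge-2\langle\sqrt{\bar p}+\xi(x),z'\rangle=\|z'\|^2-2\langle\xi(x),z'\rangle\\
&\ge r^2-2\langle\xi(x),z_0\rangle-\frac{r\|\xi(x)\|_1}{16\sqrt K}.
\end{aligned}$$
We integrate over $B^c$ and use $\rho\ge0$ on $B$. By (11) and (12),
$$V-I\ge\Big(\frac34-\frac1\kappa\Big)r^2-Cr\sqrt{I/\kappa}-\frac{C\ell I}\kappa .$$
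By (9), $I\le C\ell r^2$. So the last two terms total at most $Cr^2(\sqrt{\ell/\kappa}+\ell^2/\kappa)$, and for large $C_0$,
$$V-I\ge r^2/2\ge I/(C\ell).$$
With $C_0$ now fixed, $\ell=\log(C_0^2K)$ is at most a universal multiple of $\log K$. $\square$

### 6.2 Proof of Proposition 3

Write $p=p(X)$ and $p'=p(X')$. Let $M$ be the $K\times m$ matrix with columns $\log c_j$. Its entries lie in $[-L,0]$. Put $W^\circ=MA$, so that $\|W^\circ\|\le L\sqrt{Km}\,\|A\|$. By (2),
$$\langle G,W-W^\circ\rangle=\mathbb E\langle p'-p,\ g(X')-\log c_J\rangle-\mathbb E\langle p'-p,\ M(Ah(X')-e_J)\rangle .$$
By (4), the first expectation is at least $V-\Delta-\mathbb E\,\mathrm{KL}(p\|c_J)$. By the Pinsker and Cauchy–Schwarz inequalities, the second is at most
$$L\,\eta(A)\sqrt{2V}\le\frac{\gamma V}4+\frac{2L^2\eta(A)^2}\gamma .$$
Therefore
$$\langle G,W-W^\circ\rangle\ge\Big(1-\frac\gamma4\Big)V-\mathbb E\,\mathrm{KL}(p\|c_J)-\Delta-\frac{2L^2\eta(A)^2}\gamma.\tag{13}$$
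Since $c_j\ge(1-\tau)\bar p_j$, we have $\mathbb E\,\mathrm{KL}(p\|c_J)\le I_{\rm in}+2\tau$. By (3), the first two terms on the right of (13) sum to at least $\gamma V/4-2\tau$.

At each labeled input, the logits of $W^\circ$ lie in $[-2L,2L]$. So their cross-entropy is at most $\log K+4L\le5L$. The cross-entropy is nonnegative and convex in $W$, which gives $\langle G^{\rm lab},W-W^\circ\rangle\ge-5L$. Dividing this by $\lambda$, adding it to (13) and applying the Cauchy–Schwarz inequality proves the bound.

Inequality (13) used no property of the distribution, so it also holds for the empirical measure. Replacing its first two terms by their population values costs at most $2\zeta$. The rest of the argument is unchanged. $\square$

### 6.3 Proof of Proposition 2

(i) The constant feature and $G=0$ give $\mathbb E[p(X')-p(X)]=0$. Hence, by (4),
$$0=\langle G,W\rangle=\mathbb E\langle p(X')-p(X),\ g(X')-\log\bar p\rangle\ge V-I(X;\hat Y).$$
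Together with (3), this gives $(1+\gamma)I_{\rm in}\le V\le I_{\rm in}+I_{\rm out}$.

(ii) Apply Proposition 3 with $\lambda=\infty$, $\Delta=0$ and $G=0$. Letting $\eta(A)\to0$ and then $\tau\to0$ gives $V=0$, and so $I_{\rm in}=0$ by (3). By continuity, $p=\bar p_j$ and $\rho=0$ on the support of $\mu_j$. The latter equality extends $p=\bar p_j$ to the $\epsilon$-neighborhood.

(iii) By (ii), every classifier in $\mathcal F$ is constant on the support of each cluster. So it suffices that $y_j$ be the strict plurality label among the examples from cluster $j$, for every $j$.

Fix $j$ and $k\ne y_j$. Let $\alpha$ and $\beta$ be the probabilities of the labels $y_j$ and $k$ given $J=j$. By Chernoff's bound, the probability that $k$ occurs in cluster $j$ at least as often as $y_j$ is at most
$$\inf_{t>0}\big(1+\pi_j\alpha(e^{-t}-1)+\pi_j\beta(e^t-1)\big)^n=\big(1-\pi_j(\sqrt\alpha-\sqrt\beta)^2\big)^n\le e^{-n\pi_ja^2/2}.$$
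A union bound over $(j,k)$ completes the proof. $\square$

### 6.4 Proof of Proposition 4

Compactness and continuity justify differentiating under the expectations. Pairing (5) with a direction $Q$ in the last layer gives, for almost every $t$ and all $Q$,
$$\mathbb E\langle\dot p(X),Qh(X)\rangle=-\mathbb E\langle p(X')-p(X),Qh(X')\rangle.\tag{14}$$
Direct differentiation, using $\sum_k\dot p_k=0$, gives
$$\dot I_{\rm in}=\mathbb E\langle\dot p(X),\ g(X)-\log\bar p_J\rangle .$$
Take $Q=W-MA$ in (14), where $\eta(A)=0$ and $M$ has columns $\log\bar p_j$. By (4) and (3),
$$\dot I_{\rm in}\le-(V-I_{\rm in})\le-\max\{\gamma I_{\rm in},\gamma V/2\}.$$
This proves the exponential decay. Integration by parts then gives
$$\int_0^te^{\gamma s/2}V(s)\,ds\le\frac2\gamma\Big(I_{\rm in}(0)+\frac\gamma2\int_0^te^{\gamma s/2}I_{\rm in}(s)\,ds\Big)\le\frac{4I_{\rm in}(0)}\gamma .$$

Taking $Q=e_ke_j^\top A$ in (14) for each $k$ gives $\frac{d}{dt}\bar p_j=-\mathbb E[p(X')-p(X)\mid J=j]$. By Pinsker's inequality, the speed of $(\bar p_j)_j$ in the norm $(\sum_j\pi_j\|\cdot\|_1^2)^{1/2}$ is at most $\sqrt{2V}$. By the Cauchy–Schwarz inequality, the distance traveled is at most
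$$\Big(\frac{8I_{\rm in}(0)}\gamma\Big)^{1/2}\Big(\int_0^\infty e^{-\gamma s/2}ds\Big)^{1/2}=\frac{4\sqrt{I_{\rm in}(0)}}\gamma .$$

Under the additional assumptions, $\|\bar p_j(t)-\bar p_j(0)\|_1\le a/2$, so the entry $y_j$ of $\bar p_j(t)$ still leads by $a/2$. An input of cluster $j$ that is not classified as $y_j$ therefore has $\mathrm{KL}(p\|\bar p_j)\ge a^2/8$. Such inputs have total probability at most $8I_{\rm in}(t)/a^2\le e^{-\gamma t}$. $\square$

### 6.5 Proof of Proposition 5

Let $\mathcal Z=\{y\in\mathbb R^K:\sum_ky_k=0\}$. Identify $\mathbb R^d$ isometrically with $\mathcal Z\times\mathbb R^{d-K+1}$, write $x=(y,z)$, and let permutations of the $K$ classes act on $y$.

Suppose that the law of $X$ is invariant under this action. Let $f:\mathbb R^d\to\mathcal Z$ be continuous, equivariant, and bounded on the $\epsilon$-neighborhood of the support. Let $\mathcal A(x)\subset\mathcal B(x,\epsilon)$ be a measurable equivariant family of nonempty compact sets. Define
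$$h=(f,1),\qquad p_s=\operatorname{softmax}(sf),\qquad\psi_s(x,x')=\langle p_s(x')-p_s(x),f(x')\rangle .$$
Let $\mathcal M_s(x)$ be the set of maximizers of $\mathrm{KL}(p_s(x)\|p_s(x'))$ over $x'\in\mathcal A(x)$, and put
$$u_-(s)=\mathbb E\min_{x'\in\mathcal M_s(X)}\psi_s(X,x'),\qquad u_+(s)=\mathbb E\max_{x'\in\mathcal M_s(X)}\psi_s(X,x').$$

**Lemma 1.** *Assume that:*

*(a) with positive probability, $f(X)$ has a unique largest coordinate, and this coordinate is not a largest one at some point of $\mathcal A(X)$;*

*(b) $u_-(s)\le0$ for some $s>0$.*

*Then $G=0$ for some $s>0$ and some random $X'\in\mathcal M_s(X)$.*

**Proof)** Writing $H$ for the Shannon entropy,
$$s\psi_s(x,x')=\mathrm{KL}(p_s(x)\|p_s(x'))+H(p_s(x))-H(p_s(x')).$$
On the event in (a), the maximal divergence tends to infinity with $s$. The entropies are bounded, so Fatou's lemma gives $u_+(s)>0$ for large $s$.

For each $x$, the map $s\mapsto\mathcal M_s(x)$ has a closed graph. By compactness and Fatou's lemma, $u_-$ is lower semicontinuous and $u_+$ is upper semicontinuous. Thus $\{u_-\le0\}$ and $\{u_+\ge0\}$ are nonempty closed subsets of $(0,\infty)$ that cover it, and so they meet. At a common point $s$, choose measurable selections attaining $u_-$ and $u_+$, and randomize between them so that $\mathbb E\psi_s(X,X')=0$.

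Now apply one uniformly random permutation to both members of the pair $(X,X')$. This preserves the law of $X$, the maximizing property and $\psi_s$, and it makes the joint law invariant. The bias block of $G$ is then an invariant vector in $\mathcal Z$, so it is zero. The other block commutes with all permutations and annihilates $\mathbf 1$, so it is a multiple of the projection onto $\mathcal Z$. Its trace is $\mathbb E\psi_s=0$, so it is zero too. $\square$

To check (b), we use the following expansions as $s\to0$. They are uniform in $x$ and $x'$.
$$\mathrm{KL}(p_s(x)\|p_s(x'))=\frac{s^2}{2K}\|f(x')-f(x)\|^2+O(s^3),\qquad\psi_s=\frac sK\,q+O(s^2),$$
where $q=\langle f(x')-f(x),f(x')\rangle$. It suffices to show that $\mathbb Eq$, evaluated at maximizers, stays below a negative constant for small $s$.

**(i)** Let $\mathcal A(x)=\mathcal B(x,\epsilon)$. Choose a continuous function $\alpha:[0,\infty)\to[\frac12,1]$ that equals $\frac12$ at all multiples of $\epsilon$ and satisfies $\Pr(\alpha(\|y\|)<1)\le0.005$. Define
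$$f(x)=\alpha(\|y\|)\,\frac{y}{\max\{\|y\|,\epsilon\}}.$$
For every $s>0$ the classifier is $\arg\max_ky_k$. It assigns mass $1/K$ to each class, and (a) holds.

The chi-square Chernoff bound gives $\Pr(\|y\|<20\epsilon)\le(e/1600)^{(K-1)/2}\le0.042$. So with probability at least $0.95$ we have $\|y\|\ge20\epsilon$ and $f(x)=v:=y/\|y\|$.

On this event, moving outward by at most $\epsilon$ reaches a point with $f=v/2$. Hence, for small $s$, every maximizer satisfies $\|f(x')-v\|\ge0.49$. Write $f(x')=tv'$ with $\|v'\|=1$ and $t\in[\frac12,1]$. Since $\|v'-v\|\le2\epsilon/\|y\|\le0.1$, we get $0.49\le1-0.9t$, so $t\le0.57$. Therefore
$$q=t\,(t-\langle v,v'\rangle)\le t\,(t-0.995)\le-\tfrac15 .$$
Outside this event $q\le2$. Thus $\mathbb Eq\le-0.19+0.1<0$, and Lemma 1 applies.

**(ii)** For $K=2$ we identify $\mathcal Z$ with $\mathbb R$, on which the transposition acts by a change of sign. Each cluster is a $\sigma$-Lipschitz image of the standard Gaussian. Take $f(x)=x$ and $\mathcal A(x)=\mathcal B(x,\epsilon)$. The middle cluster gives (a).

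The divergence is convex in the perturbed logit, so it is maximized at an endpoint. Let $S$ be the logistic function. If the logit difference is $t>0$ and can move by $\delta$, the divergence at $t-\delta$ exceeds that at $t+\delta$ by
$$\int_0^\delta\big(2S(t)-S(t+r)-S(t-r)\big)\,dr .$$
This is positive, because $S'(t+r)<S'(t-r)$ for $r>0$. So $x'=x-\epsilon\operatorname{sign}(x)$, as Kim et al. (2019) showed for small radii. Hence
$$\mathbb Eq=\epsilon(\epsilon-\mathbb E|X|)\le\epsilon(\epsilon-2b/3)<0 .$$
Lemma 1 gives a fixed point whose boundary is at the origin.

**(iii)** Put $\delta=\sigma/100$. Let $\chi$ be smooth and odd, with $\chi'>0$ on $(-\delta,\delta)$ and $\chi=1$ on $[\delta,\infty)$. Define
$$f(y,z)=\chi(y)\,\frac{3+\cos(\pi z/\epsilon)}4 .$$
Then $\nabla f\ne0$ almost everywhere. The Hessian of the divergence at $x'=x$ is a positive multiple of $\nabla f\,\nabla f^\top$. So for every $s$, the eigenvector rule maximizes over
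$$\mathcal A(x)=\{x\pm\epsilon\nabla f(x)/\|\nabla f(x)\|\}.$$
For very small $|y|$, the gradient is almost parallel to the $y$-axis and one candidate crosses the boundary. This gives (a).

With probability at least $0.95$ we have $|y|>\delta$ and $0<|z|\le\epsilon/10$. The candidates are then $(y,z\pm\epsilon)$. With $t=\cos(\pi z/\epsilon)\ge0.95$, both give $q=-t(3-t)/8\le-\frac15$. As in (i), $\mathbb Eq<0$. Lemma 1 gives a parameter with $G=0$ whose decision boundary is the line $y=0$. $\square$
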